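# The Bounded-Penalty Recovery Theorem: Optimal Extrapolation for Constrained Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest eigenvalue of $H+\rho A^{\mathrm T}A$ approaches the smallest eigenvalue $\lambda_*$ of $H$ on the null space of $A$, generically with an error of order $1/\rho$. We ask how accurately $\lambda_*$ can be recovered from the $p$ lowest eigenpairs at $k$ penalty levels when no level may exceed a cap $R$. For normalized problems with $m$ constraints, the optimal worst-case error is of order $1/R$ if $p\le m$, however large $k$ is, and of order $1/(Rk^2)$ if $p\ge m+1$. The constants are absolute, and no spectral gap is assumed. The optimal rate is attained by Rayleigh–Ritz on the projected eigenvectors from nearby levels. A second argument gives a weaker rate for arbitrarily placed levels. Both yield two-sided certificates, and the first also gives a gap-free, dimension-free extrapolation theorem for eigenvector continuation.

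## 1. Introduction

Let $H\in\mathbb S^n$, let $A\in\mathbb R^{m\times n}$ have full row rank with $m<n$, and let the columns of $Z$ be an orthonormal basis of $\mathcal N(A)$. Penalty methods approximate the constrained eigenvalue $\lambda_*:=\lambda_{\min}(Z^{\mathrm T}HZ)$ by

$$
f(\rho):=\lambda_{\min}(H_\rho),\qquad H_\rho:=H+\rho A^{\mathrm T}A .
$$

Building on the definiteness theorems of Finsler [3] and of Anstreicher and Wright [1], Wang and Xia described this approximation as follows.

**Lemma 1.1 (Wang–Xia, 2026 [16]).** *As $\rho\to+\infty$,*

$$
f(\rho)=\lambda_*-c_*/\rho+O(\rho^{-2}),\qquad 2f(2\rho)-f(\rho)=\lambda_*+O(\rho^{-2}),
$$

*where $c_*\ge0$. A finite penalty attains $\lambda_*$ if and only if $c_*=0$, that is, if and only if every constrained minimizer is an eigenvector of $H$.*

The algorithm of [16] visits several penalty levels below a cap and reports the Rayleigh quotient of the last eigenvector, projected onto $\mathcal N(A)$. Large penalties make the inner eigenvalue problems harder, and the remainders in Lemma 1.1 depend on the instance. This raises a question: *what is the best accuracy that any use of eigenpairs computed below the cap can guarantee?*

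Two lines of work bear on this question. Extrapolation in a penalty parameter is classical for boundary value problems [7], and Lemma 1.1 is an eigenvalue counterpart. Rayleigh–Ritz on eigenvectors collected at several parameter values is known as the reduced basis method [12], or as eigenvector continuation [4].

The closest results concern the convergence of the latter method. Sarkar and Lee [11] studied extrapolation from clustered parameters through perturbation series and numerical examples. Garrigue and Stamm [5] and Stamm and Zeng [14] proved error bounds near the expansion point. Hrobat and Nakatsukasa [6] gave interpolation and extrapolation bounds for isolated eigenvalues, and Srivastava [13] bounded approximation widths for isolated groups of bands. These analyses follow an eigenvalue, or a cluster, that is separated from the rest of the spectrum. In our problem any number of crossings may occur between the cap and $\rho=+\infty$. We know of no earlier convergence rate that is uniform in this situation.

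This paper makes the following contributions.

- We determine the optimal worst-case error up to absolute constants. It changes from $1/R$ to $1/(Rk^2)$ exactly when $m+1$ eigenpairs per level are kept.
- We prove exponential convergence in $k$ whenever all eigenvectors below a cutoff $\tau>\lambda_*$ are kept. Eigenvalues may cross the cutoff, or lie on it.
- We obtain a computable two-sided enclosure of $\lambda_*$, and we extend the convergence theorem to general symmetric pencils.

Section 2 states the main theorem and proves the convergence estimates. Section 3 derives the certificate and the matching lower bounds. Section 4 discusses limitations.

We write $P:=ZZ^{\mathrm T}$, and $\lambda_1(\rho)\le\dots\le\lambda_n(\rho)$ for the eigenvalues of $H_\rho$. Real subspaces are identified with their complexifications, and square roots are principal. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

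## 2. Bounded-penalty recovery theorem and two constructions

Call $(H,A)$ *normalized* if $\lambda_{\max}(H)-\lambda_{\min}(H)\le1$ and $AA^{\mathrm T}\succeq I$.

A *recovery scheme* is a deterministic procedure that is given $A$ and $HA^{\mathrm T}$. It chooses $\rho_1,\dots,\rho_k\in[0,R]$, possibly adaptively. At each level it receives the $p$ lowest eigenvalues of $H_{\rho_j}$ with orthonormal eigenvectors (all $n$ if $p>n$). It then returns an estimate of $\lambda_*$. Let $\mathcal E_m(p,k,R)$ be the infimum over schemes of the worst-case absolute error over normalized pairs with $m$ constraints and any dimension $n$.

**Theorem 2.1 (Bounded-Penalty Recovery Theorem).** *For all integers $m,p,k\ge1$ and all $R\ge1$,*

$$
\frac cR\le\mathcal E_m(p,k,R)\le\frac1R\quad\text{if }p\le m,
\qquad
\frac c{Rk^2}\le\mathcal E_m(p,k,R)\le\frac C{Rk^2}\quad\text{if }p\ge m+1 .
$$

If $H$ has spread at most $\omega$ and $AA^{\mathrm T}\succeq\sigma^2I$, rescaling multiplies these bounds by $\omega^2/\sigma^2$, for $R\ge\omega/\sigma^2$. The two-level extrapolation and the Hellmann–Feynman correction of [16] use $p=1$, so neither improves the worst-case order $1/R$.

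For a subspace $\mathcal V$, define the projected Ritz value

$$
\theta(\mathcal V):=\min\{z^{\mathrm T}Hz:\ z\in P\mathcal V,\ \|z\|=1\}\ \ge\ \lambda_*,
$$

with $\theta(\mathcal V)=+\infty$ if $P\mathcal V=\{0\}$. Let $\mathcal V_\tau$ be the span of all eigenvectors of $H_{\rho_1},\dots,H_{\rho_k}$ whose eigenvalues are less than $\tau$. In the next two theorems, $(H,A)$ is normalized, $R\ge1$, the levels are distinct, and $C_0,c_0>0$ are suitable absolute constants.

**Theorem 2.2 (Nearby Levels).** *Let $h>0$ and $\rho_1,\dots,\rho_k\in[(1-h)R,R]$. If*

$$
C_0(h+k^{-2})\le g\le1,\qquad \tau=\lambda_*+g/R,\tag{2.1}
$$

*then $\theta(\mathcal V_\tau)-\lambda_*\le (g/R)\,e^{-c_0k\sqrt g}$.*

**Theorem 2.3 (Arbitrary Levels).** *Let $\rho_1=R$ and $\rho_2,\dots,\rho_k\in[1,R]$, and put $\bar k:=\sum_j\rho_j/R$. If*

$$
C_0\,\frac{\log(2\bar k)}{\bar k}\le g\le1,\qquad \tau=\lambda_*+g/R,\tag{2.2}
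$$

*then $\theta(\mathcal V_\tau)-\lambda_*\le (g/R)\,e^{-c_0\bar kg}$.*

Both proofs represent a constrained minimizer by contour integrals of resolvents. Each contour passes through the cutoff, where a scalar weight vanishes, so no gap is needed there. Theorem 2.1 is deduced in Section 3.

### 2.1. Preliminaries and saddle-point estimates

Shift $H$ so that $\lambda_*=0$. Then $\|H\|\le1$, and $H$ is positive semidefinite on $\mathcal N(A)$. Put $\delta:=1/R\le1$, so that $\tau=g\delta$. Fix a unit constrained minimizer $x_*$ and its multiplier $y_*$:

$$
Ax_*=0,\qquad Hx_*+A^{\mathrm T}y_*=0,\qquad\|y_*\|\le1 .
$$

For complex $t,\lambda$ and $w\in\mathcal N(A)$, consider the system

$$
(H-\lambda I)x+A^{\mathrm T}y=w,\qquad Ax=ty.\tag{2.3}
$$

Call $(t,\lambda)$ *regular* if its matrix is nonsingular. At a regular point with $t\ne0$, we have $x=(H_{1/t}-\lambda I)^{-1}w$. The value $t=0$ corresponds to the constrained problem.

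**Lemma 2.4 (Saddle-Point Estimates).** *Let $(x,y)$ solve (2.3), and put $z=Px$.*

1. *$x^*Hx+\bar t\|y\|^2-\lambda\|x\|^2=x^*w$, and $\|y\|\le(1+|\lambda|)\|x\|$.*
2. *$z^*Hz\le|\lambda|\|x\|^2+(|t|+|t|^2)\|y\|^2+\|x\|\|w\|$.*
3. *$H_\rho\succeq-\rho^{-1}I$ for every $\rho>0$.*
4. *Every point with $t\in[-1/8,0]$ and $\lambda\in[-4,0)$ is regular.*

*Proof.* Write $x_\perp=x-z$. Since $AA^{\mathrm T}\succeq I$, we have $\|x_\perp\|\le\|Ax\|=|t|\|y\|$ and $\|y\|\le\|A^{\mathrm T}y\|$. Multiplying the first equation by $x^*$, and separately by $I-P$, gives part 1.

Multiplying it by $(z-x_\perp)^*$ and taking real parts gives

$$
z^*Hz=\operatorname{Re}\lambda\,(\|z\|^2-\|x_\perp\|^2)+\operatorname{Re}t\,\|y\|^2+x_\perp^*Hx_\perp+\operatorname{Re}x^*w .
$$

This implies part 2. For $w=0$ and $(t,\lambda)$ as in part 4, it gives $0\le\lambda\|z\|^2+(t+5t^2)\|y\|^2$. Hence $z=0$ and $ty=0$, so $x=0$ and $y=0$.

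Finally, every real vector $x=z+x_\perp$ satisfies

$$
x^{\mathrm T}H_\rho x\ge x_\perp^{\mathrm T}H(2z+x_\perp)+\rho\|x_\perp\|^2\ge-2\|x_\perp\|\|x\|+\rho\|x_\perp\|^2\ge-\|x\|^2/\rho .
$$

This proves part 3. ∎

On $\mathcal N(A)$ we use the norm $\|z\|_\tau^2:=\|z\|^2+z^*Hz/\tau$. Note that $\|x_*\|_\tau=1$.

**Lemma 2.5 (Ritz Estimate).** *If $v\in P\mathcal V$ and $\|v-x_*\|_\tau\le\epsilon/2$ with $\epsilon\le1$, then $\theta(\mathcal V)\le\tau\epsilon^2$.*

*Proof.* Since $PHx_*=0$, we have $v^*Hv=(v-x_*)^*H(v-x_*)\le\tau\epsilon^2/4$. Also $\|v\|\ge1/2$. ∎

### 2.2. Proof via analytic continuation

System (2.3) is regular whenever $t$ and $\lambda$ are both in the upper half-plane or both in the lower half-plane. We exploit this along a family of hyperbolas through $(t,\lambda)=(\delta,\tau)$. The geometry is borrowed from the double cone theorem of Borchers and Vladimirov [2, 15], although that theorem is not used.

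Introduce the coordinates

$$
\lambda(\xi)=\delta\,\frac{g-4\xi}{1+\xi},\qquad t(\eta)=\delta\,\frac{1-\eta}{1+8\eta},
$$

for which

$$
\operatorname{Im}\lambda=-\frac{(4+g)\delta\operatorname{Im}\xi}{|1+\xi|^2},\qquad
\operatorname{Im}t=-\frac{9\delta\operatorname{Im}\eta}{|1+8\eta|^2}.\tag{2.4}
$$

At regular points, define the rational function $F(\xi,\eta):=4\delta Px$, where $x$ solves (2.3) with $w=x_*$. The levels correspond to $\eta_j=(\rho_j-R)/(\rho_j+8R)\in[-h,0]$, and the constrained problem corresponds to $\eta=1$. With $b_*:=g/4$,

$$
F(\xi,\eta_j)=4\delta P\bigl(H_{\rho_j}-\lambda(\xi)I\bigr)^{-1}x_*,\qquad
F(\xi,1)=\frac{1+\xi}{\xi-b_*}\,x_* .\tag{2.5}
$$

Let $\gamma$ be the positively oriented circle with diameter $[0,1]$. Its image under $\lambda(\cdot)$ is the circle with diameter $[\lambda(1),\tau]$, and $-2\delta\le\lambda(1)\le-3\delta/2$.

**Lemma 2.6 (Resolvent Bounds).** *There is an absolute constant $d\in(0,1/100]$ with the following properties.*

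1. *If $\xi\in\gamma\setminus\{0\}$ and $\operatorname{dist}(\eta,[-d,0])\le2d|\xi|$, then the point is regular and $\|F\|_\tau\le C/(\sqrt g\,|\xi|)$.*
2. *Suppose that the imaginary parts of $\eta$ and $\xi=b\eta$ are nonzero and have the same sign, with $|\operatorname{Im}\eta|\ge\beta|\eta|$ and $|\operatorname{Im}\xi|\ge\beta|\xi|$ for some $\beta>0$. Then the point is regular and*
$$
\|F\|_\tau\le C\,\frac{(1+|\eta|)^4}{\beta^2|\eta|^2}\,\frac{\sqrt{1+|b|/g}}{|b|},
$$
*where $C$ depends only on an upper bound for $|b|$.*
3. *Every real point with $\xi\ge1$ and $\eta\ge0$ is regular.*

*Proof.* For part 1, we first note that

$$
\operatorname{dist}\bigl(\lambda(\xi),[-5\delta/4,\infty)\bigr)\ge\delta|\xi|/20\qquad(\xi\in\gamma).
$$

Indeed, (2.4) gives $|\operatorname{Im}\lambda|\ge\delta|\operatorname{Im}\xi|=\delta|\xi||1-\xi|$, which suffices if $|1-\xi|\ge1/20$. Otherwise $|\lambda-\lambda(1)|\le\delta/8$, and the distance is at least $\delta/8$.

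For small $d$, we have $\operatorname{Re}(1/t)\ge4/(5\delta)$ and $|\operatorname{Im}t|\le Cd\delta|\xi|$. By parts 1 and 3 of Lemma 2.4, the number

$$
x^*Hx+\bar t\|y\|^2=x^*Hx+\|Ax\|^2/t
$$

has real part at least $-\frac54\delta\|x\|^2$ and imaginary part of modulus at most $Cd\delta|\xi|\|x\|^2$. If $d$ is small enough, it follows that $\|x\|\le40\|w\|/(\delta|\xi|)$. Taking $w=0$ gives regularity. For $w=x_*$, Lemma 2.4(2) gives $z^*Hz\le C/(\delta|\xi|^2)$, and the bound follows.

For part 2, put $W=(1+|\eta|)^2/(\beta|\eta|)\ge1$. From (2.4) and the inequalities $|1+\xi|\ge\beta$ and $|1+8\eta|\ge\beta$, we get

$$
|\operatorname{Im}\lambda|\ge\frac{c\delta|b|}W,\qquad|\operatorname{Im}t|\ge\frac{c\delta}W,\qquad|\lambda|\le4\delta(g+|b|)W,\qquad|t|\le\delta W .
$$

The imaginary parts of $\lambda$ and $t$ have the same sign. Lemma 2.4(1) therefore gives

$$
|\operatorname{Im}\lambda|\|x\|^2+|\operatorname{Im}t|\|y\|^2\le\|x\|\|w\| .
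$$

This proves regularity. For $w=x_*$, it gives $\|x\|\le CW/(\delta|b|)$ and $\|y\|^2\le CW^2/(\delta^2|b|)$. Lemma 2.4(2) then gives $z^*Hz\le C(g+|b|)W^4/(\delta|b|^2)$, as required.

In part 3, we have $\lambda\in(-4\delta,-3\delta/2]$ and $t\in(-\delta/8,\delta]$. Apply Lemma 2.4(3) if $t>0$, and Lemma 2.4(4) otherwise. ∎

*Proof of Theorem 2.2.* Let $a=C_1h$, where the absolute constant $C_1\ge5$ is chosen in Step 3. The constants $c,C$ below depend on neither $C_1$ nor $C_0$. Taking $C_0\ge1/d$, we have $h\le d$ and $g\ge k^{-2}$. Define

$$
\Phi(s):=e^{-k\sqrt{a/s}},\qquad
\psi(\xi,\eta):=\frac{\eta^2\,\Phi(\xi+\eta)}{(\eta-1)(1+\eta)^5}.
$$

The function $\Phi$ is holomorphic and bounded by $1$ on $\mathbb C\setminus(-\infty,0]$.

Suppose that $\xi\ne0$ lies on or inside $\gamma$ and that $|\eta|\le2d|\xi|$. Then $|\arg(\xi+\eta)|\le2\pi/3$ and $|\xi+\eta|\le3|\xi|/2$. Hence $|\psi|\le C|\xi|^2e^{-k\sqrt{a/|\xi|}/3}$. Writing $\psi=\sum_q\psi_q(\xi)\eta^q$, Cauchy's estimate gives

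$$
|\psi_q(\xi)|\le C^{q+1}|\xi|^{2-q}e^{-k\sqrt{a/|\xi|}/3}.\tag{2.6}
$$

For $\xi\in\gamma\setminus\{0\}$, write likewise $F=\sum_qF_q(\xi)\eta^q$.

**Step 1: two integral representations.** For $b\notin(-\infty,0]$, let $\Gamma_b$ be the line $\eta=-iub^{-1/2}$, $u\in\mathbb R$, oriented by increasing $u$. Set

$$
G(b):=\frac1{2\pi i}\int_{\Gamma_b}(\psi F)(b\eta,\eta)\,d\eta .
$$

On $\Gamma_b\setminus\{0\}$, Lemma 2.6(2) applies with $\beta=\cos(\frac12\arg b)$. Moreover, $b\eta+\eta$ is nonreal, and $|\eta\pm1|\ge\beta(1+|\eta|)/2$. The integrand is therefore $O((1+|\eta|)^{-2})$, and for bounded $|b|$,

$$
\|G(b)\|_\tau\le C\beta^{-8}\,\frac{\sqrt{1+|b|/g}}{|b|}.\tag{2.7}
$$

For $b$ near a given $b_0$, the same estimates hold in the sectors between $\Gamma_b$ and $\Gamma_{b_0}$. We may thus integrate over the fixed line $\Gamma_{b_0}$, which shows that $G$ is holomorphic.

For $|b|>1/(2d)$, set

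$$
J(b):=\frac1{2\pi ib}\oint_\gamma(\psi F)(\xi,\xi/b)\,d\xi .
$$

By Lemma 2.6(1), $J$ is holomorphic there and $\|J\|_\tau\le C/\sqrt g$. Its Laurent expansion is

$$
J(b)=\sum_{\nu\ge0}J_\nu b^{-\nu-1},\qquad
J_\nu=\sum_{q=0}^\nu\frac1{2\pi i}\oint_\gamma\xi^\nu\psi_{\nu-q}(\xi)F_q(\xi)\,d\xi .\tag{2.8}
$$

Now let $b>1/(2d)$ be real. By Lemma 2.6(2), the rational function $F(b\eta,\eta)$ is $O(|\eta|^{-2})$ at $0$ and $O(|\eta|^2)$ at infinity. Hence $G(b)$ is the sum of the residues of its integrand in $\operatorname{Re}\eta>0$. By parts 2 and 3 of that lemma, the poles are $\eta=1$ and real points with $0<b\eta<1$. The latter contribute $J(b)$. By (2.5),

$$
G(b)=J(b)+\frac{\kappa(b)}{b-b_*}x_*,\qquad\kappa(b):=\frac{(1+b)\Phi(1+b)}{32}.
$$

The function $\kappa$ is holomorphic off $(-\infty,-1]$ and satisfies $|\kappa(b)|\le1+|b|$. Its difference quotient at $b_*$ is therefore uniformly bounded on bounded sets. Define

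$$
\widetilde G(b):=G(b)-\frac{\kappa(b)-\kappa(b_*)}{b-b_*}x_* .
$$

This function also satisfies (2.7). By the identity theorem, it extends holomorphically to $\mathbb C\setminus[-1/(2d),0]$, with

$$
\widetilde G(b)=J(b)+\frac{\kappa(b_*)}{b-b_*}x_*\qquad(|b|>1/(2d)).\tag{2.9}
$$

**Step 2: a polynomial filter.** Let $\ell=\lceil k/10\rceil$, and define the Jackson-type polynomial $r(b)=\sum_\nu r_\nu b^\nu$ by

$$
r\bigl(d^{-1}\sinh^2\zeta\bigr)=\Bigl(\frac{\sinh\ell\zeta}{\ell\sinh\zeta}\Bigr)^{10}.
$$

Its degree is $5(\ell-1)<k/2$. Cauchy's estimate on $|b|=1$ gives $|r_\nu|\le C^k$. The point $b_*$ corresponds to a real $\zeta$ comparable to $\sqrt g$. Hence, for an absolute constant $c_1>0$,

$$
\kappa(b_*)\,r(b_*)\ge c\exp\bigl(c_1k\sqrt g-k\sqrt a\bigr).\tag{2.10}
$$

Let $E$ be the ellipse $b=d^{-1}\sinh^2(1/\ell+i\varphi)$, $|\varphi|\le\pi/2$. It encloses $[-1/d,0]$. Expanding it to a large circle and using (2.9), we obtain

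$$
e:=\frac1{2\pi i}\oint_Er(b)\widetilde G(b)\,db=\kappa(b_*)r(b_*)x_*+\sum_\nu r_\nu J_\nu .\tag{2.11}
$$

To estimate $e$, put $s=|\sinh(1/\ell+i\varphi)|$, so that $s^2=\sinh^2(1/\ell)+\sin^2\varphi$. On $E$,

$$
\ell s\ge c(1+\ell|\varphi|),\qquad|r|\le C(\ell s)^{-10},\qquad|db|\le Cs\,d\varphi,\qquad|b|/g\le C(\ell s)^2 .
$$

If $|\varphi|\le\pi/4$, then $\beta=\sinh(1/\ell)\cos\varphi/s\ge1/(2\ell s)$, and (2.7) gives $\|\widetilde G\|_\tau\le C(\ell s)^9/s^2$. If $|\varphi|>\pi/4$, then $|b|>1/(2d)$. In that case (2.9) gives $\|\widetilde G\|_\tau\le C\ell$, which implies the same bound. Thus

$$
\|e\|_\tau\le C\int_{-\pi/2}^{\pi/2}\frac{\ell\,d\varphi}{(1+\ell|\varphi|)^2}\le C .\tag{2.12}
$$

**Step 3: passage to the given levels.** Let $\sum_{q<k}\widetilde F_q(\xi)\eta^q$ interpolate $F(\xi,\cdot)$ at $\eta_1,\dots,\eta_k$. For $\nu<k/2$, define $\widetilde J_\nu$ by (2.8) with $\widetilde F_q$ in place of $F_q$.

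We claim that $\widetilde J_\nu\in P\mathcal V_\tau$. Each $\widetilde F_q(\xi)$ is a linear combination of the vectors $F(\xi,\eta_j)$, with coefficients independent of $\xi$. Expand these vectors in eigenvectors, using (2.5). The coefficient of a projected eigenvector with eigenvalue $\lambda'$ is then a combination of the integrals

$$
\oint_\gamma\frac{\xi^\nu\psi_{\nu-q}(\xi)}{\lambda'-\lambda(\xi)}\,d\xi .
$$

If $\lambda'\ge\tau$, the integrand is holomorphic inside $\gamma$. It is also continuous up to $\gamma$, because its numerator is $O(|\xi|^2)$ by (2.6). These integrals vanish, which proves the claim.

Next we bound the interpolation error. By Rolle's theorem, the $q$th derivative of a real scalar interpolation error has $k-q$ zeros in $[-h,0]$. Applying this to real linear functionals of $F$ gives the first inequality in

$$
\|F_q-\widetilde F_q\|_\tau\le\frac{h^{k-q}}{q!\,(k-q)!}\max_{\eta\in[-h,0]}\|\partial_\eta^kF\|_\tau\le C^kh^{k-q}|\xi|^{-k-1}.
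$$

The second follows from Lemma 2.6(1), Cauchy's estimate, and $g^{-1/2}\le k$.

Put $u=\sqrt{a/|\xi|}$. We have $k/2<k-q\le k$ and $u^2e^{-u/3}\le5$. By (2.6), each integrand in $J_\nu-\widetilde J_\nu$ has norm at most

$$
C^k\Bigl(\frac h{|\xi|}\Bigr)^{k-q}e^{-ku/3}\le C^k\Bigl(\frac{u^2e^{-u/3}}{C_1}\Bigr)^{k-q}\le C^k\Bigl(\frac5{C_1}\Bigr)^{k/2}.
$$

We can therefore fix $C_1$ so large that $\sum_\nu|r_\nu|\,\|J_\nu-\widetilde J_\nu\|_\tau\le1$ for every $k$.

By (2.10)–(2.12), the vector $v:=-\sum_\nu r_\nu\widetilde J_\nu/(\kappa(b_*)r(b_*))\in P\mathcal V_\tau$ satisfies

$$
\|v-x_*\|_\tau\le C\exp\bigl(k\sqrt{C_1h}-c_1k\sqrt g\bigr).
$$

Condition (2.1) gives $h\le g/C_0$ and $k\sqrt g\ge\sqrt{C_0}$. For large $C_0$, the right-hand side is at most $\frac12e^{-c_1k\sqrt g/2}$. Lemma 2.5 completes the proof. ∎

### 2.3. Proof via Cayley contractions

For arbitrary levels we multiply one contraction per level, as in the alternating direction method [10].

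Let $\Gamma$ be the positively oriented circle with diameter $[-2,\tau]$. The function $\mu(\lambda):=(\tau-\lambda)/(\lambda+2)$ has positive real part inside $\Gamma$ and is purely imaginary on $\Gamma$. Define

$$
S_j:=(H_{\rho_j}-\lambda I)^{-1},\qquad M_j:=I-\rho_jAS_jA^{\mathrm T},\qquad
T_j:=\frac{I+\alpha_j\mu M_j}{1+\frac67\alpha_j\mu},\qquad\alpha_j:=\frac{\rho_j}{54}.
$$

**Lemma 2.7 (Contraction Property).** *If $\rho_j\ge1$, then $\|T_j\|\le1$ at every nonreal point of $\Gamma$.*

*Proof.* Drop the index $j$. Given $y\in\mathbb C^m$, put

$$
x=SA^{\mathrm T}y,\qquad y'=My=y-\rho Ax,\qquad q=A^{\mathrm T}y',\qquad s=|\lambda+2|\|x\|.
$$

Then $(H-\lambda I)x=q$. With $K=H+2I$, this reads $x=K^{-1}q+(\lambda+2)K^{-1}x$. Since $I\preceq K\preceq3I$,

$$
\operatorname{Re}y'^*y=\|y'\|^2+\rho\operatorname{Re}q^*x\ge\|y'\|^2+\rho\|q\|\bigl(\|q\|/3-s\bigr).
$$

Recall that $\|q\|\ge\|y'\|$. If $\|q\|\ge6s$, the display gives $\|y'\|\le\frac67\|y\|$. Otherwise $\|y'\|\le6s$. In both cases,

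$$
\|y'\|^2\le\tfrac{36}{49}\|y\|^2+36s^2 .
$$

Write $\mu=i\nu$, so that $\nu=-(\tau+2)\operatorname{Im}\lambda/|\lambda+2|^2$. Then

$$
\operatorname{Im}y^*y'=-\rho\operatorname{Im}\lambda\,\|x\|^2=\frac{\rho\nu s^2}{\tau+2}.
$$

Since $\tau+2\le3$,

$$
\|y+i\alpha\nu y'\|^2\le\bigl(1+\tfrac{36}{49}\alpha^2\nu^2\bigr)\|y\|^2+\alpha\nu^2s^2\bigl(36\alpha-\tfrac23\rho\bigr).
$$

The last term vanishes by the choice of $\alpha$. ∎

*Proof of Theorem 2.3.* Put $\tilde y=T_2\cdots T_ky_*$ and $Y=S_1A^{\mathrm T}\tilde y$. For $l\ne j$, the resolvent identity gives

$$
S_lA^{\mathrm T}M_j=\frac{\rho_jS_j-\rho_lS_l}{\rho_j-\rho_l}A^{\mathrm T},
$$

in which the two coefficients sum to one. By induction, $Y=\sum_ja_j(\lambda)S_jA^{\mathrm T}y_*$. The $a_j$ are scalar rational functions with no poles on or inside $\Gamma$, and

$$
\sum_ja_j=\chi(\lambda):=\prod_{j=2}^k\frac{1+\alpha_j\mu}{1+\frac67\alpha_j\mu}.
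$$

Since $S_jA^{\mathrm T}y_*=-x_*-\lambda S_jx_*$, we obtain $Y=-\chi x_*-\lambda\sum_ja_jS_jx_*$.

Let $\phi(\lambda)=4\tau(\tau-\lambda)/(2\tau-\lambda)^2$, so that $\phi(0)=1$ and $\phi(\tau)=0$. Then

$$
e:=-\frac1{2\pi i}\oint_\Gamma\phi\,PY\,\frac{d\lambda}\lambda
=\chi(0)x_*+\sum_j\frac1{2\pi i}\oint_\Gamma\phi\,a_jPS_jx_*\,d\lambda .\tag{2.13}
$$

Only eigenvalues below $\tau$ contribute to the last sum, so that sum belongs to $P\mathcal V_\tau$.

We now estimate $e$. Let $\lambda\in\Gamma$ be nonreal, and put $u=|\tau-\lambda|/\tau$. Lemma 2.7 gives $\|\tilde y\|\le1$. From $(H-\lambda I)Y=A^{\mathrm T}(\tilde y-R\,AY)$ we get

$$
\|AY\|\le\delta(1+3\|Y\|).
$$

We also have $\operatorname{dist}(\lambda,[-1,\infty))\ge\tau u/6$. For $|\lambda+2|\ge1/2$, this follows from $|\operatorname{Im}\lambda|=\tau u|\lambda+2|/(\tau+2)$. Otherwise the distance is at least $1/2$, while $\tau u\le3$. Since $H_R\succeq-I$,

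$$
\frac{\tau u}6\|Y\|^2\le|Y^*(H_R-\lambda I)Y|=|(AY)^*\tilde y|\le\delta(1+3\|Y\|).
$$

Thus $1+\|Y\|\le Cg^{-1}(1+u)/u$. For $z=PY$,

$$
z^*Hz=\lambda\|z\|^2-z^*H(Y-z)\le C(|\lambda|+\delta)(1+\|Y\|)^2 .
$$

As $(|\lambda|+\delta)/\tau\le2(1+u)/g$, it follows that

$$
\|PY\|_\tau\le Cg^{-3/2}(1+u)^{3/2}/u .
$$

On $\Gamma$ we have $|\lambda|\ge\tau\max\{1,u-1\}$ and $|\phi|\le4u/(1+u^2)$. The first integrand in (2.13) therefore has norm at most $Cg^{-3/2}\tau^{-1}(1+u)^{-3/2}$. The chord length $\tau u$ is comparable to arc length measured from $\tau$, so $\|e\|_\tau\le Cg^{-3/2}$.

Finally, $\alpha_j\mu(0)=\rho_j\tau/108\le1$. Hence

$$
\chi(0)\ge\exp\Bigl(c\sum_{j\ge2}\rho_j\tau\Bigr)\ge c\,e^{c\bar kg}.
$$

Dividing (2.13) by $\chi(0)$ produces $v\in P\mathcal V_\tau$ with $\|v-x_*\|_\tau\le Cg^{-3/2}e^{-c\bar kg}$. For large $C_0$, condition (2.2) gives $g^{-1}\le\bar k$ and makes this bound at most $\frac12e^{-c\bar kg/2}$. Lemma 2.5 completes the proof. ∎

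### 2.4. Maximum eigenvalues and general pencils

Replacing $H$ by $-H$ gives the same results for $\lambda_{\max}(Z^{\mathrm T}HZ)$ and the highest eigenvectors of $H-\rho A^{\mathrm T}A$. The first construction also applies when the target parameter is finite.

**Theorem 2.8 (Gap-Free Eigenvector Continuation).** *Let $D,B\in\mathbb S^n$ with $0\preceq B\preceq I$. Let $h>0$, let $t_1,\dots,t_k\in[1,1+h]$ be distinct, and let $C_0(h+k^{-2})\le g\le1$. Let $\mathcal V$ be the span of the eigenvectors of the matrices $D-t_jB$ with eigenvalues less than $\lambda_{\min}(D)+g$. Then the smallest Ritz value of $D$ on $\mathcal V$ exceeds $\lambda_{\min}(D)$ by at most $g\,e^{-c_0k\sqrt g}$.*

*Proof.* Shift $D$ so that $\lambda_{\min}(D)=0$, and let $x_*$ be a unit null vector. Take $\delta=1$ and $P=I$, and use $D$ in place of $H$ in the norm. Replace (2.3) by

$$
(D-tB-\lambda I)x=w,\qquad y=B^{1/2}x .
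$$

Then $\|y\|\le\|x\|$ and $x^*Dx-t\|y\|^2-\lambda\|x\|^2=x^*w$. This identity has the same imaginary part as the one in Lemma 2.4(1), and it implies Lemma 2.4(2). Moreover,

$$
\operatorname{Re}x^*(D-tB)x\ge-\max\{\operatorname{Re}t,0\}\|x\|^2 .
$$

This inequality supplies the real-part bound in Lemma 2.6(1) and proves Lemma 2.6(3). Thus Lemma 2.6 holds. So does (2.5), with $D-t_jB$ in place of $H_{\rho_j}$ and $t(\eta_j)=t_j$, where again $\eta_j\in[-h,0]$. The proof of Theorem 2.2 uses nothing else about $F$. ∎

No bound on $\|D\|$ is needed. Any linear symmetric pencil takes this form after an affine change of parameter, a scaling, and the addition of a parameter-dependent multiple of the identity.

## 3. Certification and optimality

### 3.1. Projected certification

The cutoff in Section 2 involves the unknown $\lambda_*$. The following enclosure does not.

**Corollary 3.1 (Two-Sided Certificate).** *Let the levels and $g$ satisfy the hypotheses of Theorem 2.2 or Theorem 2.3. Let $\mathcal V$ be spanned by the $p\le n$ lowest eigenvectors at each level. Put $\lambda^+:=\min_j\lambda_{p+1}(\rho_j)$, with $\lambda^+=+\infty$ if $p=n$. Then*

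$$
\min\{\theta(\mathcal V),\lambda^+\}-\frac gR\ \le\ \lambda_*\ \le\ \theta(\mathcal V).
$$

*If $p\ge m+1$, then $\theta(\mathcal V)\le\lambda^+$, and hence $0\le\theta(\mathcal V)-\lambda_*\le g/R$.*

*Proof.* Let $\tau=\lambda_*+g/R$. If $\lambda^+<\tau$, the lower bound is immediate. Otherwise $\mathcal V\supseteq\mathcal V_\tau$, and the relevant theorem gives $\theta(\mathcal V)\le\tau$.

If $p\ge m+1$, the span of the eigenvectors kept at level $j$ contains a unit vector $z$ with $Az=0$. Then

$$
\theta(\mathcal V)\le z^{\mathrm T}Hz=z^{\mathrm T}H_{\rho_j}z\le\lambda_p(\rho_j)
$$

for every $j$, so $\theta(\mathcal V)\le\lambda^+$. ∎

Thus $m+1$ is a worst-case count. On a given instance, one may stop increasing $p$ as soon as $\theta(\mathcal V)\le\lambda^+$.

*Proof of the upper bounds in Theorem 2.1.* By Lemma 2.4(3), we have $0\le\lambda_*-f(R)\le1/R$. This settles the case $p\le m$, and also the case $k^2<2C_0$.

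In the remaining case, choose $k$ distinct levels in $[(1-k^{-2})R,R]$ and apply Corollary 3.1 with $g=2C_0/k^2$. The eigenpairs and $HA^{\mathrm T}$ determine the action of $H$ on $\mathcal V+\operatorname{range}(A^{\mathrm T})$. This space contains $P\mathcal V$, so the scheme can compute $\theta(\mathcal V)$. ∎

### 3.2. Lower bounds

In each regime we construct two normalized pairs that give the scheme identical data. On one of them, its error is at least half the difference between their constrained eigenvalues.

**Proposition 3.2 (At Most $m$ Eigenpairs).** *If $p\le m$, then $\mathcal E_m(p,k,R)\ge1/(48R)$.*

*Proof.* Let $H$ be the direct sum of $m$ copies of $\frac14\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and the scalar $-\epsilon$, where $\epsilon\in\{0,1/(24R)\}$. Let $A$ select the first coordinate of each $2\times2$ block. Then $\lambda_*=-\epsilon$.

For $0\le\rho\le R$, each penalized $2\times2$ block has one positive eigenvalue and the eigenvalue

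$$
-\frac1{8\bigl(\rho+\sqrt{\rho^2+1/4}\bigr)}\le-\frac1{20R}<-\epsilon .
$$

Hence neither the $m$ lowest eigenpairs nor $HA^{\mathrm T}$ depend on $\epsilon$. ∎

The second construction uses a path Laplacian, as in classical lower bounds for iterative methods [9]. Here the modification must also avoid creating a new low eigenvalue at any queried level.

**Proposition 3.3 (Any Number of Eigenpairs).** *For all $m$ and $p$, we have $\mathcal E_m(p,k,R)\ge c/(Rk^2)$.*

*Proof.* Let $N=24k$, and define $L\in\mathbb S^N$ by $z^{\mathrm T}Lz=\sum_{l<N}(z_{l+1}-z_l)^2$. Then $0\preceq L\preceq4I$. Its kernel is spanned by the all-ones vector $\mathbf 1$, and its second eigenvalue is $4\sin^2(\pi/2N)\ge4/N^2$. Put

$$
\alpha=\frac1{1000R},\qquad\epsilon=\frac\alpha{8N^2},\qquad
K=\begin{bmatrix}0&e_1^{\mathrm T}/4\\e_1/4&\alpha L\end{bmatrix}.
$$

The matrix $K$ acts on vectors $(y,z)\in\mathbb R\times\mathbb R^N$.

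Let $H$ be the direct sum of $K$, a zero block of order $m-1$, and a diagonal block with $p$ distinct entries in $[-\epsilon,0)$. Let $A$ select $y$ and the coordinates of the zero block. This pair is normalized, and $\lambda_*\ge-\epsilon$. Run the scheme on it, and let $\rho_1,\dots,\rho_k$ be the chosen levels.

The penalized block $K$ is positive semidefinite on the hyperplane $z_1=0$, so it has at most one negative eigenvalue. For $s>0$, the number $-\alpha s$ is an eigenvalue at level $\rho_j$ exactly when

$$
\rho_j+\alpha s=\frac1{16\alpha}\,e_1^{\mathrm T}(L+sI)^{-1}e_1 .
$$

By Jensen's inequality, the right-hand side is at least $1/(16\alpha(1+s))$, which exceeds the left-hand side at $s=16$. It decreases to zero as $s\to\infty$. There is therefore a root $s_j>16$. The $z$-component of the corresponding eigenvector lies in

$$
\mathcal W:=\operatorname{span}\{(L+s_jI)^{-1}e_1:\ 1\le j\le k\}.
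$$

We claim that

$$
|z_1|\le2\sqrt N\,\|L^{1/2}z\|\qquad(z\in\mathcal W).\tag{3.1}
$$

Put $Q(x)=\prod_j(1+x/s_j)$. Each $z\in\mathcal W$ equals $q(L)Q(L)^{-1}e_1$ for a polynomial $q$ of degree less than $k$. Let $U$ be the Taylor polynomial of $1/Q$ of degree $5k$. Since $|1/Q|\le2^k$ on $|x|=8$, Cauchy's estimate gives

$$
|QU-1|\le(5/4)^k2^{-4k}<1/10\qquad\text{on }[0,4].
$$

Thus $z$ is within $\|z\|/10$ of $q(L)U(L)e_1$. Because $L$ is tridiagonal, that vector is supported on the first $6k=N/4$ coordinates. Splitting $z$ into those coordinates and the rest gives

$$
|\mathbf 1^{\mathrm T}z|/\sqrt N\le\bigl(\tfrac12+\tfrac1{10}\bigr)\|z\| .
$$

The bound on the second eigenvalue now yields $\|L^{1/2}z\|\ge\|z\|/N$. Combining this with the elementary inequality $|z_1|\le\|z\|/\sqrt N+\sqrt N\|L^{1/2}z\|$ proves (3.1).

By (3.1), there is a vector $w$ with $\|w\|\le2\sqrt N$ such that $z_1=w^{\mathrm T}L^{1/2}z$ on $\mathcal W$. Set $v=e_1-L^{1/2}w$. Then

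$$
v\perp\mathcal W,\qquad v^{\mathrm T}\mathbf 1=1,\qquad\|v\|\le5\sqrt N,\qquad
(v^{\mathrm T}z)^2\le4N\,z^{\mathrm T}Lz\quad\text{whenever }z_1=0 .
$$

Form $H'$ from $H$ by replacing $L$ with $L-vv^{\mathrm T}/(4N)$. Then $\|H'\|\le1/2$ and $H'A^{\mathrm T}=HA^{\mathrm T}$.

Since $v\perp\mathcal W$, the negative eigenpair of the penalized block $K$ survives at every level $\rho_j$. The modified block is still positive semidefinite on $z_1=0$, so it has no other negative eigenvalue. Hence $H_{\rho_j}$ and $H'_{\rho_j}$ have the same $p+1$ negative eigenpairs. The scheme therefore chooses the same levels and returns the same answer on both pairs.

Testing with $z=\mathbf 1$ shows that the constrained minimum of $H'$ is at most $-\alpha/(4N^2)=-2\epsilon$. On one of the two pairs, the error is at least $\epsilon/2=c/(Rk^2)$. ∎

Propositions 3.2 and 3.3 complete the proof of Theorem 2.1.

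## 4. Conclusions

A single penalized eigenvalue needs a penalty of order $1/\varepsilon$ to guarantee accuracy $\varepsilon$. No processing of $m$ eigenpairs per level changes that order. With $m+1$ eigenpairs per level, any fixed cap $R\ge1$ suffices, and the optimal number of levels is of order $(R\varepsilon)^{-1/2}$ as $\varepsilon\to0$. The exponent is that of the gap-free bound for the Lanczos method with a random start [8], here without randomization or a logarithm of the dimension.

Two questions remain open. First, for levels spread over $[R/2,R]$, Theorem 2.3 gives error $O(\log k/(Rk))$, and we have not determined whether such levels also attain $1/(Rk^2)$. Second, all results concern exact eigenpairs. The linear combinations in the proofs can have very large coefficients, and we make no claim about floating-point stability or running time. The optimal error for eigenpairs with a prescribed residual is still to be determined.

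## References

[1] K. M. Anstreicher and M. H. Wright, *A note on the augmented Hessian when the reduced Hessian is semidefinite*, SIAM J. Optim., 11 (2000), pp. 243–253.

[2] H.-J. Borchers, *Über die Vollständigkeit lorentzinvarianter Felder in einer zeitartigen Röhre*, Nuovo Cimento, 19 (1961), pp. 787–793.

[3] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1937), pp. 188–192.

[4] D. Frame, R. He, I. Ipsen, D. Lee, D. Lee, and E. Rrapaj, *Eigenvector continuation with subspace learning*, Phys. Rev. Lett., 121 (2018), 032501.

[5] L. Garrigue and B. Stamm, *On reduced basis methods for eigenvalue problems, and on its coupling with perturbation theory*, arXiv:2408.11924.

[6] F. Hrobat and Y. Nakatsukasa, *Solving a sequence of eigenvalue problems using snapshot and row subsampling*, arXiv:2610.19326.

[7] J. T. King and S. M. Serbin, *Computational experiments and techniques for the penalty method with extrapolation*, Math. Comp., 32 (1978), pp. 111–126.

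[8] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] D. W. Peaceman and H. H. Rachford, Jr., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

[11] A. Sarkar and D. Lee, *Convergence of eigenvector continuation*, Phys. Rev. Lett., 126 (2021), 032501.

[12] P. Sirković and D. Kressner, *Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 695–718.

[13] A. Srivastava, *On the optimality of reduced-order models for band structure computations: A Kolmogorov $n$-width perspective*, arXiv:2604.04338.

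[14] B. Stamm and Z. Zeng, *Model order reduction for parametric Hermitian eigenvalue problems: Local high-order approximation with Taylor-reduced basis method*, arXiv:2603.14620.

[15] V. S. Vladimirov, *Methods of the Theory of Functions of Many Complex Variables*, MIT Press, Cambridge, MA, 1966.

[16] M. Wang and Y. Xia, *The Projected Hessian Quantification Theorem: An exact duality for constrained eigenvalues*, arXiv:2609.18538.
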